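# HOW MANY SURVEY DATES ARE NEEDED UNDER DEPENDENT TRUNCATION?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** When survival depends on the time of onset, a prevalent cohort recruited on one date identifies neither the survival distribution nor the truncation probability. We determine how well both can be estimated from $n$ uncensored subjects recruited on $m$ dates, as $m,n\to\infty$. The joint density of onset and survival is assumed to be bounded, to have $r$ bounded derivatives in the survival time, and to allow long-term survival after every onset time. It need not be smooth in the onset time. Near a continuous, positive density we find the exact asymptotic minimax mean squared error, over all estimators and all designs with predetermined dates. It is of order $n^{-1}\log n+m^{-2r-2}$. Randomising the dates reduces the second term to order $m^{-2r-3}$, and no sequential design improves on this order. The efficiency of unrestricted recruitment is attainable if and only if $m$ is of larger order than $(n/\log n)^{1/(2r+2)}$ in the first case, and $(n/\log n)^{1/(2r+3)}$ in the second.

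**KEYWORDS.** Biased sampling, dependent truncation, lower bound, minimax risk, optimal design, prevalent cohort, randomisation.

**AMS SUBJECT CLASSIFICATION:** Primary 62N02, Secondary 62C20, 62K05.

**SHORT TITLE.** Survey Dates and Truncation.

## 1. INTRODUCTION

We study prevalent cohort data in which survival may depend, in an unspecified way, on the time of onset. A survey held at time $t$ recruits people who have a disease at that moment, records when it began, and follows them until it ends. Cases that ended before $t$ are never seen.

Cheng, Hall and Yang (2007) described what one such survey can reveal. The survival distribution is determined only for durations longer than $t$, and there only up to a constant factor. The probability $p$ that a case escapes truncation is not determined at all. They pointed out that much more can be learned when the recruitment time is random. Between these two settings lie the designs that recruit on $m$ dates, and it is natural to ask how large $m$ must be before further dates become useless.

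We answer this question for bounded densities that have $r$ bounded derivatives in the survival time and allow long-term survival after every onset time. Follow-up is complete, and $m$ and the sample size $n$ both diverge. Exact constants refer to minimax risk near a continuous, positive density.

For dates fixed in advance, the smallest attainable relative mean squared error for $p$ is asymptotic to
$$\frac{A^2}{2r+2}\,\frac{\log n}{n}+\Big\{\frac{L}{(r+2)!\,m^{r+1}}\Big\}^2 .$$
Here $t=1$, $L$ bounds the $r$th derivative, and $A$ is an explicit functional of the density. For the whole survival distribution under supremum loss, the same two quantities enter through the maximum of a shifted Brownian motion.

No design can reduce the first term, even if every subject has a separate, sequentially chosen date. The second term can be reduced to order $m^{-2r-3}$ by drawing the dates at random, and no further. With two derivatives, the case treated by Cheng *et al.*, $n^{1/6}$ fixed dates or $n^{1/7}$ random dates are therefore as good as any form of recruitment.

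We also give a lower bound for a single survey at $t$ when onset and survival are known to be independent. If incidence is constant, that bound is strictly larger than the first term above. In this case spreading the sample over enough dates is worth more than the independence assumption.

Under independence, the basic theory is due to Woodroofe (1985); see He and Yang (1998) for the truncation probability. Work on dependent truncation has restored identifiability through a copula (Chaieb *et al.*, 2006), covariates (Vakulenko-Lagun *et al.*, 2022; Wang *et al.*, 2024) or proxies (Wang *et al.*, 2025), or has derived bounds (Qian and Betensky, 2023). Wang *et al.* (1993) modelled cohorts with random recruitment times, and Hartman (2024) optimised the mix of prevalent and incident cases. Several surveys form a biased sampling model in the sense of Vardi (1985) and Gill *et al.* (1988), and we link them through their overlaps as those authors do. Their theory concerns a fixed number of samples, and the part of the population that those samples cover. Here the uncovered part is central. We know of no earlier minimax results on the number or placement of survey dates.

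Several of our tools have precedents. The rate $n^{-1}\log n$, with a constant determined by smoothness, occurs in Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). The gain from randomisation, and the use of random signs to bound it, parallel Bakhvalov's (1959) work on quadrature, and our random schedule is the stratified one of Haber (1966). To treat sequential designs we equalise Fisher information across the available choices, as Armstrong (2022) did for treatment assignment.

Section 2 defines the model and shows what $m$ surveys identify. Designs and estimators are constructed in section 3, and the results are stated in section 4. Appendix I analyses the estimators, and Appendix II proves the minimax theorems.

## 2. IDENTIFIABILITY AND DESIGN

**2.1. Model and assumptions.** Choose the unit of time so that $t=1$. Let the onset time $X^*$ and survival time $S^*$ have joint density $f(x,u)$ on $[0,1]\times[0,\infty)$, and let $F$ be the distribution function of $S^*$. For $0<\tau\le1$ put
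$$p(\tau)=P(X^*\le\tau<X^*+S^*),\qquad p=p(1).$$
A subject recruited on date $\tau$ supplies a pair $(X,S)$ with density
$$f(x,u)\,I(x\le\tau<x+u)/p(\tau).\tag{2.1}$$
Write $P_\tau$ and $E_\tau$ for probability and expectation under (2.1). The function $p(\cdot)$ is unknown. The cases missed on date 1 form the triangle $\Delta=\{(x,u):x>0,\ u>0,\ x+u\le1\}$.

Fix an integer $r\ge1$ and constants $L>0$ and $B>1$. Let $\mathcal F$ be the class of densities such that, for every $x$,
$$f(x,u)\le B\ \text{ for }u\le1,\qquad B^{-1}\le\int_1^\infty f(x,u)\,du\le B;\tag{2.2}$$
$$\partial^{r-1}f(x,u)/\partial u^{r-1}\ \text{ exists and is $L$-Lipschitz in }u\in[0,1].\tag{2.3}$$
The lower bound in (2.2) is a uniform form of the positivity assumed by Cheng *et al.* As a function of $x$, $f$ need only be measurable.

For $f\in\mathcal F$ we have
$$\tau/B\le p(\tau)\le2B\tau,\qquad P_\tau(X+S>1)\ge1/(2B^2).\tag{2.4}$$
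Also, $p(\cdot)$ and $f(x,\cdot)$ are Lipschitz on $[0,1]$, with constants depending only on $r$, $L$ and $B$.

**2.2. Designs.** A *design* recruits $n$ subjects in turn. The date for each is a function of the earlier observations and of an external randomisation. Given the past, the new observation has density (2.1). At most $m$ distinct dates may be used. We do not require the dates to increase, which only strengthens the lower bounds.

A design has *fixed dates* if its dates belong to a nonrandom set of $m$ points. The allocation of subjects among those points may still be sequential. Taking $m=n$ in the general definition gives unrestricted recruitment.

**2.3. What $m$ surveys identify.** Put $k=m-1$, and suppose surveys are held at $\tau_1<\dots<\tau_k<\tau_m=1$. Cases with $X^*\le\tau$ and $X^*+S^*>1$ are visible on both the dates $\tau$ and 1. Calculating their probability in two ways gives
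$$q(\tau)\equiv\frac{p(\tau)}{p}=\frac{H(\tau)}{c(\tau)},\qquad H(\tau)=P_1(X\le\tau),\quad c(\tau)=P_\tau(X+S>1).\tag{2.5}$$
Thus each $q_j=q(\tau_j)$ is identifiable.

Let $N(x,u)$ be the number of $j\le k$ for which $x\le\tau_j<x+u$. Given a function $\Psi$ that vanishes on $\Delta\cap\{N=0\}$, put $\Psi^\circ=\Psi/N$ on $\Delta\cap\{N\ge1\}$ and $\Psi^\circ=0$ elsewhere. By (2.1),
$$p^{-1}\iint\Psi f=E_1\Psi+\sum_{j=1}^k q_j\,E_{\tau_j}\Psi^\circ .\tag{2.6}$$
Therefore $f/p$ is identifiable outside $\Delta\cap\{N=0\}$. That set consists of $m$ smaller triangles, representing the cases that begin and end between consecutive surveys.

## 3. METHODOLOGY

**3.1. Schedules and sample sizes.** Put $h=n^{-1/(2r+2)}$. In this section we assume that $m\to\infty$ and $m\le1/h$, since more dates will not be needed. We use two schedules, each with $\tau_m=1$. The *regular* schedule has $\tau_j=j/m$. In the *random* schedule, $\tau_1,\dots,\tau_k$ are independent and $\tau_j$ is uniform on $((j-1)/k,\,j/k)$.

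Let $g$ be a continuous, positive probability density on $[0,1]$. On date 1, recruit $n_0=\lceil n(\log n)^{-1/2}\rceil$ subjects. On each earlier date $\tau_j$, recruit a linking sample of size $\nu=\lceil n_0/k\rceil$ and a main sample of size
$$n_j=\Big\lfloor (n-n_0-k\nu)\,g(j/k)\Big/\sum_{i\le k}g(i/k)\Big\rfloor .$$
Then $n_j\sim ng(\tau_j)/m$, uniformly in $j$.

Let $\widehat H$ be the empirical distribution function of the onset times recorded on date 1. Let $\nu_j$ be the number of members of the $j$th linking sample for whom $X+S>1$. Following (2.5), define
$$\hat q_j=\widehat H(\tau_j)\,\gamma_j,\qquad \gamma_j=(\nu+1)/(\nu_j+1).$$

**3.2. Weights for short durations.** Given an interval $\mathcal I$, let $\Lambda_0,\dots,\Lambda_{r-1}$ be the orthonormal Legendre polynomials on $\mathcal I$. Put
$$K_{\mathcal I}(u,v)=I(u\in\mathcal I)\sum_{i<r}\Lambda_i(u)\Lambda_i(v),\qquad (T_{\mathcal I}\psi)(u)=\int K_{\mathcal I}(u,v)\,\psi(v)\,dv .$$
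For every polynomial $\Lambda$ of degree less than $r$, and whenever $\mathcal I\cup\{v\}\subseteq[0,a]$,
$$\int K_{\mathcal I}(u,v)\Lambda(u)\,du=\Lambda(v),\qquad |K_{\mathcal I}(u,v)|\le C(r)\,a^{r-1}|\mathcal I|^{-r}.\tag{3.1}$$
Thus $T_{\mathcal I}$ moves a weight function onto $\mathcal I$ while preserving its moments of order less than $r$.

To estimate $F(s)$ we replace the indicator $I(u\le s)$ by
$$\Psi_s(x,\cdot)=\phi_s\,\Omega(x,\cdot)+T_{\mathcal I(x)}\big[\phi_s\{1-\Omega(x,\cdot)\}\big],\qquad 0\le s\le\infty,\tag{3.2}$$
where the ingredients depend on the schedule.

For the regular schedule, let $d(x)$ be the time from $x$ to the next survey, put $\epsilon=(\log n)^{-1/(8r)}$, and take
$$\phi_s(u)=I(u\le s),\qquad \Omega(x,u)=I\{u>d(x)\},\qquad \mathcal I(x)=(d(x),\,d(x)+\epsilon/m].$$
This extrapolates into each hidden triangle from a thin strip along its edge.

For the random schedule, take $\mathcal I(x)=\mathcal I=(2/k,3/k]$ and
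$$\phi_s(u)=I(h<u\le s)+\int_0^{\min(s,h)}K_{(h,2h]}(u,v)\,dv .$$
Put $\Omega=N/(ku)$ on $\Delta_0=\Delta\cap\{u<2/k\}$, and $\Omega=1$ elsewhere. Since $EN=ku$ on $\Delta$, the function $\Omega$ is an inverse-probability weight with mean 1. The second term in (3.2) then acts as a control variate.

**3.3. Estimators of $p$ and $F$.** For both schedules, $\Psi_s$ vanishes on $\Delta\cap\{N=0\}$, so (2.6) applies. Let $M_0(s)$ be the average of $\Psi_s$ over the sample taken on date 1. Let $M_j(s)$ be the average of $\Psi_s^\circ$ over the $j$th main sample. Define
$$\widehat Q(s)=M_0(s)+\sum_{j=1}^k\hat q_jM_j(s),\qquad \hat p=\frac1{\max\{\widehat Q(\infty),\frac12\}},\qquad \widehat F(s)=\hat p\,\widehat Q(s).\tag{3.3}$$
These estimators use $r$, but not $L$ or $B$. Taking the running maximum of $\widehat F$ and truncating it to $[0,1]$ makes it monotone without increasing its uniform distance from $F$.

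## 4. THEORETICAL PROPERTIES

**4.1. Minimax risk.** Let $f_0$ be a density, with corresponding quantities $F_0$, $p_0(\cdot)$ and $p_0=p_0(1)$. We assume that:

(4.1) $f_0$ is continuous and positive on $[0,1]^2$, and satisfies (2.2) and (2.3) with constants $B_0<B$ and $L_0<L$;

(4.2) $m=m(n)\to\infty$, $\ \delta_n\to0$ and $\delta_n\min(m,n^{1/4})\to\infty$.

Put $\mathcal F_n=\{f\in\mathcal F:|f-f_0|\le\delta_nf_0\}$, and write $\|\cdot\|$ for the supremum norm in $s$. Define
$$R_p=\inf\sup_{f\in\mathcal F_n}p_0^{-2}E(\tilde p-p)^2,\qquad R_F=\inf\sup_{f\in\mathcal F_n}E\|\widetilde F-F\|^2,$$
where the infima are over all designs and all estimators $\tilde p$ and $\widetilde F$. Let $R_p^{\rm fix}$ and $R_F^{\rm fix}$ be the same quantities for designs with fixed dates.

With $W$ denoting standard Brownian motion, put
$$A=\int_0^1\{p_0(x)f_0(x,0)\}^{1/2}dx,\qquad \sigma_n^2=\frac{A^2}{2r+2}\,\frac{\log n}{n},\qquad b_m=\frac{L}{(r+2)!\,m^{r+1}},$$
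$$\Phi(b,\sigma)=E\sup_{0\le v\le1}|b+\sigma W(v)|^2,\qquad \kappa=\Phi(0,1)\approx1.83 .$$
The function $\Phi$ is homogeneous of degree 2 and is of the same order as $b^2+\sigma^2$. It is convex and even in each argument, and so is nondecreasing in $b,\sigma\ge0$.

**Theorem 1.** *Assume* (4.1) *and* (4.2). *Then*
$$R_p^{\rm fix}\sim b_m^2+\sigma_n^2,\qquad R_F^{\rm fix}\sim\Phi(b_m,\sigma_n).$$

**Theorem 2.** *Assume* (4.1) *and* (4.2). *There are constants $c_1,C_1>0$, depending only on $r$, $L$ and $L_0$, such that*
$$\{1-o(1)\}\big(\sigma_n^2+c_1m^{-2r-3}\big)\le R_p\le\{1+o(1)\}\big(\sigma_n+C_1m^{-r-3/2}\big)^2 .$$
*The same bounds hold for $R_F$ if $\sigma_n$ is replaced by $\kappa^{1/2}\sigma_n$.*

Taking $m=n$ shows that the minimax risks under unrestricted recruitment are asymptotic to $\sigma_n^2$ and $\kappa\sigma_n^2$. The two theorems then give necessary and sufficient conditions for attaining either value with $m$ dates:
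$$\frac{m}{(n/\log n)^{1/(2r+2)}}\to\infty\ \ \text{for fixed dates},\qquad \frac{m}{(n/\log n)^{1/(2r+3)}}\to\infty\ \ \text{for general designs}.\tag{4.3}$$

The logarithm arises because a case of duration $u$ is caught with probability proportional to $u$. Each band $(u,2u]$ of short durations therefore contributes equally to the variance, and errors accumulate like a Brownian motion in $\log u$. Smoothness allows the bands below $h$ to be handled by extrapolation, which produces the factor $1/(2r+2)$.

**4.2. Properties of the estimators.** The upper bounds come from the next result, which holds over the whole of $\mathcal F$. Define
$$V=\int_0^1\frac{p(x)f(x,0)}{g(x)}\,dx,\qquad \omega_n^2=\frac{\log n}{n},\qquad \varsigma^2=\frac{V\omega_n^2}{2r+2}.$$
Put $\rho_n=\omega_n+b_m$ for the regular schedule, and $\rho_n=\omega_n+m^{-r-3/2}$ for the random one.

**Theorem 3.** *Let $g$ be continuous and positive, let $m\to\infty$ with $m\le1/h$, and define $\hat p$ and $\widehat F$ by* (3.3). *For the regular schedule, uniformly in $f\in\mathcal F$,*
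$$E(\hat p/p-1)^2\le b_m^2+\varsigma^2+o(\rho_n^2),\qquad E\|\widehat F-F\|^2\le\Phi(b_m,\varsigma)+o(\rho_n^2).$$
*For the random schedule the same holds with leading terms $(\varsigma+C_1m^{-r-3/2})^2$ and $(\kappa^{1/2}\varsigma+C_1m^{-r-3/2})^2$, where $C_1$ depends only on $r$ and $L$.*

*For either schedule, if $f\in\mathcal F$ is fixed and $\rho_n\sim\omega_n$, then $(\hat p/p-1)/\omega_n$ is asymptotically normal with mean zero and variance $V/(2r+2)$. Moreover, for each $s_0>0$,*
$$\sup_{s\ge s_0}\big|1-\widehat F(s)-(\hat p/p)\{1-F(s)\}\big|=o_p(\omega_n).\tag{4.4}$$

By (4.4), the first-order error away from the origin lies entirely in a constant of proportionality, the one that a single survey leaves undetermined.

By the Cauchy–Schwarz inequality, the infimum of $V$ at $f_0$ is $A^2$. It is approached as $g$ tends to a multiple of $\{p_0(x)f_0(x,0)\}^{1/2}$, which is a Neyman allocation. Any positive, continuous $g$ gives the optimal orders, and those orders are unchanged if $\mathcal F_n$ is replaced by $\mathcal F$.

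**4.3. Comparison with the independence assumption.** Cheng *et al.* suggested obtaining a working value of $p$ by assuming independence, and remarked that $p$ and $F$ can then be estimated root-$n$ consistently. That rate requires a further condition, such as the integrability condition of Woodroofe (1985), and it is not available under (4.1).

**Theorem 4.** *Let $f_0(x,u)=f_1(x)f_2(u)$ satisfy* (4.1), *where $f_1$ and $f_2$ are densities. Let $\delta_n\to0$ and $n^{1/4}\delta_n\to\infty$, and suppose all subjects are recruited on date* 1. *Restrict $\mathcal F_n$ to densities under which $X^*$ and $S^*$ are independent and $X^*$ has density $f_1$. Then the minimax risks for $p$ and $F$, with the losses of section* 4.1, *are at least*
$$\{1-o(1)\}\frac{A_1^2\,\omega_n^2}{2r+2}\quad\text{and}\quad\{1-o(1)\}\frac{\kappa A_1^2\,\omega_n^2}{2r+2},\qquad\text{where } A_1^2=\frac{p_0f_2(0)}{f_1(1)} .$$

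If $f_1\equiv1$ then $p_0(x)=\int_0^x\{1-F_0(u)\}\,du$ is strictly increasing, and so $A<A_1$. For standard exponential survival, $A^2/A_1^2\approx0.53$. At such a population, and under (4.3), an efficient design that allows dependence has smaller minimax risk than a survey on date 1 analysed with both independence and the incidence curve known.

**4.4. Scope of the results.** We have not found the exact coefficient of $m^{-2r-3}$ in Theorem 2. The best allocation depends on $f_0$, and so is locally optimal in the usual sense of design theory. Finally, the neglected terms may be smaller than the leading ones by only logarithmic factors, and we make no claim about accuracy in small samples.

## APPENDIX I: PROOF OF THEOREM 3

Constants $C$ depend only on $r$, $L$, $B$ and $g$, and all bounds are uniform in $f\in\mathcal F$. Write $E_j=E_{\tau_j}$. Put $\lambda=m$ for the regular schedule and $\lambda=1/h$ for the random one, so that $\lambda\le n^{1/4}$. Let $[Z]$ denote the total variation of a function $Z$ of $s$.

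**Lemma.** *Let $Z_1,Z_2,\dots$ be finitely many independent, right-continuous random functions of bounded variation, with $Z_i(0)=0$. For $\alpha=2$ or $4$,*
$$E\Big\|\sum_i(Z_i-EZ_i)\Big\|^\alpha\le C\,E\Big(\sum_i[Z_i]^2\Big)^{\alpha/2},$$
*where $C$ is an absolute constant.*

*Proof.* By symmetrisation it suffices to bound $E\|\sum\varepsilon_iZ_i\|^\alpha$ for fixed $Z_i$ and independent random signs $\varepsilon_i$. The Jordan decomposition gives $Z_i(s)=[Z_i]\,E\{\eta_iI(U_i\le s)\}$, for independent pairs $(\eta_i,U_i)$ with $\eta_i=\pm1$. By Jensen's inequality we may move this expectation outside the norm and condition on the pairs. After ordering the $U_i$, the supremum is at most the largest absolute partial sum of independent terms $\pm[Z_i]$. The inequalities of Doob and Khintchine complete the proof. $\square$

**Step 1: Bounds on the weights.** Put $\Omega_0=\Omega$ for the regular schedule and $\Omega_0=\Omega\,I(u>h)$ for the random one. Write
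$$\Psi_s=I(u\le s)\,\Omega_0+\Gamma_s,\qquad w=\Omega_0^\circ,$$
and let $D(x,u)$ be the total variation in $s$ of $\Gamma_s(x,u)$.

On $\Delta$ we have $|N-mu|\le3$, and $N\ge1$ if $u\ge2/k$. Also, $\int N(x,u)\,dx\le ku$. It follows that
$$w\le\frac Cm\min(u^{-1},\lambda),\qquad m\int w^2N\,dx\le C\min(u^{-1},\lambda^2u).\tag{A.1}$$
By (2.4) and the inequality $\min(u,\tau)\le(u\tau)^{1/2}$,
$$E_jw\le\frac{C}{m\tau_j}\int_0^1\frac{\min(u,\tau_j)}u\,du\le\frac{C}{m\tau_j^{1/2}},\qquad\text{so}\qquad q_j(E_jw)^2\le Cm^{-2}.\tag{A.2}$$

Next we show that
$$\iint D^2\le C\epsilon^{-2r}/m.\tag{A.3}$$
For the regular schedule, (3.1) gives $D\le C\epsilon^{-r}I\{u\in\mathcal I(x)\}$, which suffices. For the random schedule it gives
$$D(x,u)\le C\,\Omega(x,u)\,I(h<u\le2h)+Ck\,I(u\in\mathcal I)\int_0^{2/k}\{1+\Omega(x,v)\}\,dv .$$
If $v<2/k$ then $N(x,v)\le3$, and so $\int\Omega(x,v)^2dx\le C/(kv)$. Since $2h<2/k$, the first term has squared $L^2$ norm at most $C/k$. The same holds for the second, by Minkowski's integral inequality. This proves (A.3).

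**Step 2: Error due to the schedule.** Put $\beta(s)=\iint\Psi_sf-F(s)$.

For the regular schedule, $\Psi_s(x,\cdot)-\phi_s$ is orthogonal to polynomials of degree less than $r$. We may therefore replace $f(x,u)$ by its Taylor remainder about $d(x)$, which is bounded by $L|u-d(x)|^r/r!$. Hence
$$\|\beta\|\le\int_0^1\frac{L\,d(x)^{r+1}}{(r+1)!}\,dx+C\epsilon^{-r}(\epsilon/m)^{r+1}=\{1+o(1)\}\,b_m .\tag{A.4}$$
In this case $\beta(s)$ is constant for $s\ge1/m$.

For the random schedule, a Taylor expansion at zero gives $|\iint\phi_sf-F(s)|\le Ch^{r+1}=Cn^{-1/2}$. Put
$$\tilde f(x,v)=f(x,v)-\int K_{\mathcal I}(u,v)f(x,u)\,du .$$
By (3.1) and (2.3), $|\tilde f|\le Cm^{-r}$ on $\Delta_0$. From (3.2),
$$\iint(\Psi_s-\phi_s)f=\iint_{\Delta_0}\phi_s(\Omega-1)\tilde f=\sum_{j=1}^k\{Z_j(s)-EZ_j(s)\},$$
where
$$Z_j(s)=\iint_{\Delta_0}\frac{\phi_s(u)\,\tilde f(x,u)}{ku}\,I(x\le\tau_j<x+u)\,dx\,du .$$
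The $Z_j$ are independent. The variation of $\phi_s(u)$ in $s$ is bounded, so $[Z_j]\le Cm^{-r-2}$. The lemma yields
$$(E\|\beta\|^4)^{1/4}\le C_1m^{-r-3/2}+Cn^{-1/2},\tag{A.5}$$
where $C_1$ depends only on $r$ and $L$. In this case $\beta(s)$ is constant for $s\ge2/k$.

**Step 3: Negligible sampling errors.** In this step we condition on the dates, and the bounds do not depend on them. Let $(X_{ji},S_{ji})$ be the members of the $j$th main sample, and define
$$G(s)=\sum_{j=1}^k\frac{p(\tau_j)}{n_j}\sum_{i=1}^{n_j}\Big(w(X_{ji},S_{ji})\,I(S_{ji}\le s)-E_j\{w\,I(S\le s)\}\Big).$$
By (2.6),
$$e\equiv p\widehat Q-F=\beta+G+R,\qquad R=p(R_1+R_2+R_3).$$
Here $R_1=M_0-EM_0$, $\ R_2$ is the sum over $j$ of $q_j$ times the centred sample average of $\Gamma_s^\circ$, and $R_3=\sum_j(\hat q_j-q_j)M_j$.

By (2.1) and (A.3),
$$\sum_jq_jE_j\{(D^\circ)^2\}\le C\iint D^2\le C\epsilon^{-2r}/m .$$
Also, $\Omega_0\le1$ outside $\Delta$. The lemma therefore gives $E\|R_1\|^2\le C\epsilon^{-2r}/n_0$ and $E\|R_2\|^2\le C\epsilon^{-2r}/n$.

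To treat $R_3$, note from (A.1)–(A.3) that
$$\Sigma\equiv\sum_jq_jE\big([M_j]^2\big)\le2\sum_jq_j\Big((E_jw)^2+n_j^{-1}E_j(w^2)+E_j\{(D^\circ)^2\}\Big)\le C\epsilon^{-2r}/m .$$
The variable $\nu_j$ is binomial, with success probability $c_j=c(\tau_j)\ge1/(2B^2)$. Hence $E\gamma_j=\{1-(1-c_j)^{\nu+1}\}/c_j$. Also $\operatorname{var}\gamma_j\le C/\nu$, as is seen by treating separately the exponentially unlikely event $\nu_j<\nu c_j/2$. Write
$$\hat q_j-q_j=\{\widehat H(\tau_j)-H(\tau_j)\}\gamma_j+H(\tau_j)(\gamma_j-E\gamma_j)+H(\tau_j)(E\gamma_j-c_j^{-1}).$$
The quantities $\widehat H$, $\gamma_1,\dots,\gamma_k$ and $M_1,\dots,M_k$ are independent, and $H(\tau_j)\le\min(1,q_j)$.

By the Minkowski and Cauchy–Schwarz inequalities, the first of the three terms contributes at most
$$C\sum_j\big\{q_jE([M_j]^2)/n_0\big\}^{1/2}\le C(m\Sigma/n_0)^{1/2}$$
to $(E\|R_3\|^2)^{1/2}$. By the lemma, the second contributes at most $C(\Sigma/\nu)^{1/2}$. The third contributes at most $C\exp(-\nu/C)(m\Sigma)^{1/2}$. Altogether,
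$$E\|R\|^2\le C\epsilon^{-2r}/n_0\le C(\log n)^{3/4}/n=o(\omega_n^2).\tag{A.6}$$

**Step 4: The leading sampling error.** By (A.2), the covariance of $G(s)$ and $G(s')$, given the dates, is $\mu\{\min(s,s')\}+O(n^{-1})$, where
$$\mu(s)=\iint_{u\le s}w^2f\,\sum_j\frac{p(\tau_j)}{n_j}\,I(x\le\tau_j<x+u)\,dx\,du .$$
Both $G$ and $\mu$ are constant for $s\ge1$. By (A.1),
$$n\mu(1/\lambda)\le C,\qquad n\{\mu(s')-\mu(s)\}\le C\log(s'/s)\quad(s<s'\le1).\tag{A.7}$$

We claim that, with expectation taken over the dates,
$$E\sup_{0\le v\le1}\big|n\mu(\lambda^{v-1})-vV\log\lambda\big|=o(\log n).\tag{A.8}$$
Put $\psi(x)=p(x)f(x,0)/g(x)$. For $x\le\tau_j<x+u$, the difference
$$\frac{n\,f(x,u)\,p(\tau_j)}{m\,n_j}-\psi(x)$$
is bounded, and tends to zero uniformly as $n\to\infty$ and $u\to0$. So (A.1) gives
$$n\mu(s)=\iint_{u\le s}mw^2N\psi+o(\log n).$$
On $\Delta\cap\{u\ge2/k\}$ we have $mw^2N=m/N=u^{-1}+O(m^{-1}u^{-2})$, and the error integrates to $O(1)$. For the regular schedule, durations below $2/k$ contribute $O(1)$, and (A.8) follows.

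For the random schedule and $h<u<2/k$, we have $mw^2N=(m/k)u^{-1}\Omega$ on $\Delta$. The integral $\int_0^{1-u}\Omega\psi\,dx$ is a sum of $k$ independent terms, each bounded by $C/k$. Its mean is $V+O(u)$ and its variance is $O(1/k)$. Integrating against $du/u$, and recalling that $k\to\infty$, proves (A.8) in this case too.

Each summand of $G$ is bounded by $C\lambda/n\le Cn^{-3/4}$. The lemma with $\alpha=4$ therefore gives, conditionally on the dates,
$$E\sup_{s\le y\le s'}|G(y)-G(s)|^4\le C\{\mu(s')-\mu(s)+n^{-1}\}^2.\tag{A.9}$$
With (A.7), this shows that $E\|G\|^4\le C\omega_n^4$. It also shows that
$$\sup_{s\le1/\lambda}|G(s)|\quad\text{and}\quad\sup_{s\ge1/\log n}|G(s)-G(1)|\quad\text{have mean square }o(\omega_n^2).\tag{A.10}$$

Take any sequence of densities in $\mathcal F$, and a subsequence along which $V\log\lambda/\log n\to V_*$. Then
$$\omega_n^{-1}G(\lambda^{v-1})\ \Rightarrow\ V_*^{1/2}\,W(v),\qquad 0\le v\le1,\tag{A.11}$$
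in the uniform metric. Convergence of finite-dimensional distributions follows from (A.8) and Lindeberg's theorem, applied given the dates. For tightness, divide $[0,1]$ into $J$ equal intervals. By (A.7) and (A.9), the fourth moment of the largest oscillation on these intervals has upper limit at most $C/J$.

**Step 5: Completion.** Put $1+e'=\max\{1+e(\infty),p/2\}$. Then $\hat p/p=1/(1+e')$ and $\widehat F=(F+e)/(1+e')$. Consequently,
$$\hat p/p-1=-e(\infty)+\text{remainder},\qquad \widehat F-F=e-F\,e(\infty)+\text{remainder},\tag{A.12}$$
where both remainders are bounded by
$$C\|e\|\min(1,\|e\|)\le C\|\beta+G\|^2+C\|R\| .$$
By (A.4)–(A.6) and the fourth-moment bound on $G$, this has mean square $o(\rho_n^2)$. We call such terms negligible.

Let $s_n=\max(2/k,1/\log n)$. For $s\le s_n$ we have $F(s)\le Bs_n\to0$. For $s\ge s_n$, the difference $e(s)-e(\infty)$ is uniformly negligible, by (A.6) and (A.10). So, up to negligible terms,
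$$\hat p/p-1=-\beta(\infty)-G(1),\qquad \|\widehat F-F\|\le\|\beta+G\| .$$
The fourth-moment bounds allow us to pass from (A.11) to second moments. Since $V\log\lambda/n\le\varsigma^2$, we obtain the stated bounds for $\hat p$ and, by Minkowski's inequality, the bound for $\widehat F$ under the random schedule.

For the regular schedule, (A.4) and (A.10) show that, up to a negligible term,
$$\|\beta+G\|\le\max\Big\{b_m,\ \sup_{1/m\le s\le1}|\beta(\infty)+G(s)|\Big\}.$$
The function $y\mapsto E\big[\max\{b_m,\sup_v|y+\sigma W(v)|\}^2\big]$ is convex and even. On $|y|\le b_m$ it is therefore largest at $y=b_m$, where it equals $\Phi(b_m,\sigma)$ because $W(0)=0$. Together with (A.4) and (A.11), this gives the remaining bound. Uniformity follows because the sequence of densities was arbitrary.

Finally, if $\rho_n\sim\omega_n$ then $\beta$ is negligible and $\log\lambda\sim\log(1/h)$. The normal limit and (4.4) follow from (A.10)–(A.12). $\square$

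## APPENDIX II: PROOFS OF THEOREMS 1, 2 AND 4

For the upper bounds, apply Theorem 3 with $\min(m,\lfloor1/h\rfloor)$ dates. Using only $\lfloor1/h\rfloor$ dates gives a schedule error of $O(n^{-1/2})=o(\sigma_n)$. Take $g$ proportional to $\{p_0(x)f_0(x,0)\}^{1/2}+\eta$, where $\eta>0$. Then $V\le(1+\delta_n)^2A(A+\eta)$ on $\mathcal F_n$, and $\eta$ is arbitrary.

For the lower bounds we use the following form of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that experiments $P_{n,\theta}$, indexed by $\theta\in\mathbb R^d$, satisfy for each $\theta$, under $P_{n,0}$,
$$\log\frac{dP_{n,\theta}}{dP_{n,0}}=\theta^{\rm T}\Xi_n-\tfrac12|\theta|^2+o_p(1),\qquad \Xi_n\Rightarrow\Xi\sim N(0,I_d).\tag{A.13}$$
Then, for any statistics $T_n$ and any nonnegative, convex, even function $\mathcal L$ on $\mathbb R^d$,
$$\sup_{\Theta\ {\rm finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}E_\theta\,\mathcal L(T_n-\theta)\ge E\,\mathcal L(\Xi).\tag{A.14}$$

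Fix a sequence of designs and estimators, and a number $L'\in(L_0,L)$. Constants may now depend on $f_0$ and on the fixed ingredients of the construction.

**Step 1: Mass hidden between the dates.** We define a random perturbation $\zeta$ of $f_0$.

(a) *Fixed dates.* Add the date 1 to the design's set. Let $d(x)$ be the smaller of $1/(m+1)$ and the time from $x$ to the next date. Take a random sign $\varepsilon$. For $u>d(x)$ put $\zeta=0$, and for $u\le d(x)$ put
$$(f_0+\zeta)(x,u)=\Pi_x(u)+\varepsilon L'\{d(x)-u\}^r/r!,$$
where $\Pi_x$ is the Taylor polynomial of $f_0(x,\cdot)$ at $d(x)$, of degree $r-1$. This perturbation is invisible on every date of the design.

We have $\iint\zeta=Z'+Z$, where $Z'$ is nonrandom and $Z=\varepsilon L'\int d^{r+1}/(r+1)!$. For $v<1/(m+1)$, the set $\{x:d(x)\le v\}$ has measure at most $(m+1)v$. Hence
$$b\equiv E|Z|\ge(L'/L)\,b_{m+1},\qquad b\le Cm^{-r-1}.$$

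(b) *General designs.* Take a smooth, nonnegative, nonzero function $\zeta_0$, compactly supported in the interior of $\Delta$, whose partial derivatives of order $r$ are bounded by $L'-L_0$. With independent random signs $\varepsilon_i$, put
$$\zeta(x,u)=(2m)^{-r}\sum_{i=1}^{2m}\varepsilon_i\,\zeta_0(2mx-i+1,\,2mu).$$
The $i$th term is visible only on dates in the cell $((i-1)/(2m),\,i/(2m)]$. We add $\varepsilon_i$ to the data as soon as the design selects a date in that cell. At the end we disclose further signs, in order of index, until exactly $m$ are known.

Now $\iint\zeta=Z'+Z$, where $Z'$ and $Z$ are $(2m)^{-r-2}\iint\zeta_0$ times the sums of the disclosed and undisclosed signs, respectively. Normalising constants cancel from (2.1), so the likelihood never involves an undisclosed sign. Given the augmented data, the $m$ undisclosed signs are therefore still independent and symmetric. By Khintchine's inequality, $b\equiv E|Z|\asymp m^{-r-3/2}$.

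In both cases $\zeta$ has the following properties.

- It vanishes outside $\Delta\cap\{u\le1/m\}$, apart from a null set, and $|\zeta|\le Cm^{-r}$.
- The function $f_0+\zeta$ satisfies (2.3) with constant $L'$.
- For each $s$, the root mean square of $\iint_{u\le s}\zeta$ is at most $Cb$.
- $Z'$ is a function of the augmented data, and $Z$ is symmetric and independent of those data.

The last property is unaffected by adding a nonrandom perturbation to $f_0$, as we do next.

**Step 2: Mass that is rarely sampled.** Let $J\ge2$ be a power of 2. Put $\ell=J^{-1}\log(1/h)$ and $s_l=h^{1-l/J}$. Let $a$ be smooth, nonzero and compactly supported in $(0,1)$, with
$$0\le a(x)\le\{p_0(x)f_0(x,0)\}^{1/2}.$$
Let $\vartheta$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $1\le l<J$ define
$$\psi_l(x,u)=\frac{a(x)}{u\,(n\ell)^{1/2}}\ \vartheta\Big(\log\frac{u}{s_{l-1}}\Big)\,\vartheta\Big(\log\frac{s_l}{u}\Big).$$
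These functions are nonzero on disjoint sets, which lie in $\Delta$ for large $n$. Since $h^{r+1}=n^{-1/2}$,
$$|\psi_l|\le Ch^r,\qquad \Big|\frac{\partial^r\psi_l}{\partial u^r}\Big|\le C\ell^{-1/2},\qquad \iint\psi_l\sim\gamma\equiv(\ell/n)^{1/2}\int a .$$

For $\theta\in\mathbb R^{J-1}$ put
$$f_{\theta,\zeta}=\frac{f_0+\zeta+\sum_l\theta_l\psi_l}{1+M},\qquad M=\iint\Big(\zeta+\sum_l\theta_l\psi_l\Big).$$
Note that $h^r\le n^{-1/4}$. By (4.1) and (4.2), for each fixed $\theta$ and all large $n$, this density belongs to $\mathcal F_n$ whatever the signs. The maximum risk over $\mathcal F_n$ is thus at least the risk at $f_{\theta,\zeta}$ averaged over the signs.

**Step 3: Local asymptotic normality for every design.** Let the $i$th subject be recruited on date $t_i$. Let $U_i$ be the vector with components $\psi_l/(f_0+\zeta)$, evaluated at that subject's data. Write $E^{(i)}$ for expectation at $\theta=0$, given the past, $t_i$ and the signs disclosed so far. The subject contributes the factor
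$$(1+\theta^{\rm T}U_i)\big/(1+\theta^{\rm T}E^{(i)}U_i)$$
to the likelihood ratio.

We have $|U_i|\le Ch^r\to0$. If $t_i$ lies to the left of the support of $a$ then $U_i=0$, and otherwise $p_0(t_i)$ is bounded away from zero. At duration $u$ the visible onset times form the interval $(t_i-u,t_i]$, and only durations $u\le s_{J-1}\to0$ matter. Uniformly in the date and the signs, it follows that
$$E^{(i)}U_i=O\{s_{J-1}(n\ell)^{-1/2}\}=o(n^{-1/2}).$$
Likewise, using the continuity of $f_0$,
$$nE^{(i)}(U_iU_i^{\rm T})=\chi(t_i)\,I_{J-1}+o(1),\qquad \chi(\tau)=\frac{a(\tau)^2}{p_0(\tau)f_0(\tau,0)}\le1.$$

Augment the data once more. With the $i$th subject, supply a conditionally independent normal vector $\xi_i$, with identity covariance and mean $\theta\,[\{1-\chi(t_i)\}/n]^{1/2}$. Every date now carries asymptotically the same information.

The sum $\sum_i\big[(\theta^{\rm T}U_i)^2-E^{(i)}\{(\theta^{\rm T}U_i)^2\}\big]$ has variance $O(h^{2r})$. Expanding the logarithm of the likelihood ratio therefore gives the expansion in (A.13), with
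$$\Xi_n=\sum_{i=1}^n\Big(U_i-E^{(i)}U_i+[\{1-\chi(t_i)\}/n]^{1/2}\,\xi_i\Big).$$
This is a martingale sum whose conditional covariance tends to the identity, and it satisfies Lindeberg's condition. The martingale central limit theorem completes the proof of (A.13).

**Step 4: Calculation of the risk.** Put $v_0=0$ in case (a) and $v_0=1/(2r+3)$ in case (b). We shall show that the maximum risks for $p$ and $F$ are at least $1-o(1)$ times
$$b^2+\sigma_n^2\qquad\text{and}\qquad E\sup_{0<v\le1}\big|b\,I(v>v_0)+\sigma_nW(v)\big|^2,\tag{A.15}$$
respectively. Passing to a subsequence, we may assume that $b/\sigma_n$ has a limit in $[0,\infty]$. Since the perturbations lie in $\Delta$, the value of $p$ at $f_{\theta,\zeta}$ is $p_0/(1+M)$. Remainders below are measured in root mean square over the signs.

Suppose first that $b/\sigma_n\to\infty$, and take $\theta=0$. Then
$$p/p_0=1-Z'-Z+o(b),\qquad F(1/m)=F_0(1/m)+Z'+Z+o(b).$$
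As $Z$ is centred and independent of the data, both risks are at least $\{1-o(1)\}b^2$. This proves (A.15) in the present case.

Now suppose the limit is finite. Then $b/\gamma\to y$ for some finite $y$, because $\gamma=J^{-1/2}\sigma_n\int a/A$. With $c_l=I(l/J>v_0)$, we have
$$F(s_l)=F_0(s_l)+c_l(Z'+Z)+\gamma\sum_{i\le l}\theta_i+o(\gamma),\qquad 1\le l<J,\tag{A.16}$$
$$p/p_0=1-Z'-Z-\gamma\sum_{i<J}\theta_i+o(\gamma).\tag{A.17}$$

To check (A.16), note that $F(s_l)\to0$ uniformly in the signs, so division by $1+M$ changes it by $o(\gamma)$. If $y=0$, every term involving $\zeta$ is $o(\gamma)$. If $y>0$ then $m=h^{-(1-v_0)+o(1)}$. In that case $ms_l\to\infty$ when $l/J>v_0$, so that all of $\zeta$ lies below $s_l$. When $l/J<v_0$, which occurs only in case (b), $ms_l\to0$ and none of $\zeta$ does. Equality $l/J=v_0$ is impossible, since $J$ is a power of 2.

Given the estimator $\widetilde F$, define the statistic $T_n$ by
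$$\gamma\sum_{i\le l}T_{ni}=\widetilde F(s_l)-F_0(s_l)-c_lZ' .$$
Write $Z$ as $|Z|$ times an independent sign. By Jensen's inequality, replacing $|Z|$ by its mean $b$ can only reduce
$$E\max_l\Big|\gamma\sum_{i\le l}(T_{ni}-\theta_i)-c_lZ\Big|^2.$$
We may therefore use (A.16) and apply (A.14) to the convex, even function
$$\mathcal L(z)=\tfrac12\sum_{\pm}\max_{1\le l<J}|z_1+\dots+z_l\pm yc_l|^2 .$$
The maximum risk for $F$ is thus at least
$$\{1-o(1)\}\,E\max_{1\le l<J}\Big|b\,c_l+\frac{\int a}{A}\,\sigma_nW(l/J)\Big|^2 .$$
Letting $J\to\infty$ and $\int a\to A$ gives the second bound in (A.15). The first follows in the same way from (A.17), with $\mathcal L(z)=(\sum_iz_i)^2+y^2$.

In case (a), the second expression in (A.15) is $\Phi(b,\sigma_n)$. Since $b\ge(L'/L)b_{m+1}$ and $b_{m+1}\sim b_m$, letting $L'\uparrow L$ proves Theorem 1.

In case (b), fix $L'=(L+L_0)/2$. By symmetry, the second expression in (A.15) is unchanged if it is averaged over $\pm b$. Evaluate the resulting suprema at the point $v^*$ where $|W|$ is largest. This gives the lower bound $\kappa\sigma_n^2+b^2P(v^*>v_0)$. The probability is positive and $b\asymp m^{-r-3/2}$, so Theorem 2 follows.

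**Step 5: Proof of Theorem 4.** Repeat Steps 2–4 with $\zeta=0$, $b=0$ and $a=A_1f_1$. Each perturbed density is then a product, with onset density $f_1$. Only the date 1 is used, and $\chi(1)=1$ and $\int a=A_1$. Step 3 needs only continuity of $a$ at that date.

The functions $\psi_l$ now have some mass outside $\Delta$. That mass is $O\{s_{J-1}(n\ell)^{-1/2}\}=o(\gamma)$, so (A.17) remains valid. Letting $J\to\infty$ gives both bounds. $\square$
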